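\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf 1}

\title{Sharp stability estimates for the expected utility in adaptive Bayesian optimal experimental design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a surrogate likelihood changes the expected information gain of $T$ experiments, each designed in the light of earlier data. Duong, Helin and Rojo-Garcia proved that a prior-averaged Kullback--Leibler error $\psi$ changes the utility by $O(\sqrt\psi)$, uniformly over fixed designs. We extend their theorem to all adaptive policies, using hypotheses on single experiments only, and determine the worst-case rate. For $p$-dimensional Gaussian data and an observation map with a weak $q$th moment, put $\rho=(1+p/q)^{T-1}$. The rate is $\sqrt\psi$ if $\rho<2$, $\sqrt\psi\log(1/\psi)$ if $\rho=2$, and $\psi^{1/\rho}$ if $\rho>2$. General likelihoods obey the same law, with one more logarithm when $\rho\ge2$. For bounded observation maps, stability has a sharp threshold at the horizon $\log(1/\psi)/\mathsf C$, where $\mathsf C$ is a Shannon capacity. Three examples supply the matching lower bounds.
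\end{abstract}

\section{Introduction}

When measurements are costly, it is natural to take them one at a time and let the data in hand decide what to measure next. A rule $\phi$ for doing so is called a policy. Bayesian optimal experimental design (OED) scores it by an expected utility, most often the expected information gain
\begin{equation}
U(\phi)=I(X;Y_1,\dots,Y_T),
\end{equation}
the mutual information between the unknown $X\sim\mu_0$ and the data. Current methods optimize this quantity by simulation over large families of policies \citep{Foster,Huan}. In inverse problems one simulation may require solving a differential equation. The likelihood $\pi(y|x;d)$ at design $d$ is therefore replaced by a surrogate $\pi_N(y|x;d)$, and $U$ by the resulting utility $U_N$.

For a single experiment, the effect of this replacement was quantified by \citet[Theorem 3.4]{DHR}. Their proof uses the following two bounds, for all $d$:
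\begin{equation}\label{eq:DHR}
\begin{gathered}
\E^{\mu_0}\KL\big(\pi_N(\cdot|X;d)\,\|\,\pi(\cdot|X;d)\big)\le\psi,\\
\iint\log^2\frac{\pi(y|x;d)}{\pi(y;d)}\,\big[\pi(y|x;d)+\pi_N(y|x;d)\big]\dd\mu_0(x)\dd y\le C_0,
\end{gathered}
\end{equation}
where $\pi(y;d)$ is the evidence. They conclude that $\sup_d|U(d)-U_N(d)|\le C\sqrt\psi$ for small $\psi$. For Gaussian noise they derive the second bound from fourth moments of the observation map and its surrogate.

Later work gives related estimates for Wasserstein utilities \citep{HMR} and integral probability metrics \citep{WLY}, and combines the surrogate error with a sampling error \citep{Chen}. In the Gaussian case the square-root rate also follows from the Wasserstein continuity of entropy \citep{PW16,Goldfeld}. In these results the design does not depend on the data. For adaptive procedures, \citet{Sloman} study the bias caused by misspecification, while \citet{Simchowitz} and \citet{Demirci} bound the sensitivity of rewards and control costs to priors and kernels. We know of no earlier sharp rate for the information gain of adaptive policies under a prior-averaged error.

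The difficulty is that a surrogate is usually validated under the prior, one design at a time. A policy correlates the design with $X$ and can steer towards the pairs $(x,d)$ where the surrogate is poor. Treating the policy as one large design does not resolve this, because the first bound in \eqref{eq:DHR} does not pass from designs to policies. It can fail for a policy even when the square-root rate is true (Remark \ref{rem:KL}).

\subsection{Our contribution}

\begin{itemize}
\item We prove a stability estimate that is uniform over all measurable policies and all design spaces (Theorem \ref{thm:main}). Its case $T=1$ contains the theorem of \citet{DHR}, with the Hellinger distance in place of the Kullback--Leibler divergence. The square-root rate persists up to an explicit horizon.
\item We show that the rate is optimal for every $T\ge2$, logarithms included (Theorem \ref{thm:sharp}). In particular, \eqref{eq:DHR} alone implies no power rate for two adaptive experiments.
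\item For Gaussian inverse problems we obtain the exact rate stated in the abstract. The only hypothesis on the surrogate is its mean-square error (Theorem \ref{thm:gauss}).
\item For bounded observation maps we let $T$ grow and find the horizon at which stability is lost, with its leading constant (Theorem \ref{thm:capacity}).
\end{itemize}

Our change-of-measure argument builds on ideas from adaptive data analysis, namely the approximate max-information of \citet{Dwork} and the Sibson-information bound of \citet[Corollary 1]{EGI}.

\subsection{Structure of the paper}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:stab} states the general results and proves the upper bound. Section \ref{sec:gauss} treats Gaussian noise, and Section \ref{sec:examples} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distances between measures}

The prior $\mu_0$ is a Borel probability measure on a separable Banach space $\mathcal X$. The data space is $\mathcal Y=\R^p$, and the design space $\mathcal D$ is a metric space. Likelihoods are jointly measurable. For probability densities $a,b$ we use
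\[
d_{\rm Hell}^2(a,b)=\frac12\int(\sqrt a-\sqrt b)^2\le\min\Big\{1,\frac12\KL(b\,\|\,a)\Big\}.
\]
Also $\KL(\mathcal N(v,I)\|\mathcal N(v',I))=|v-v'|^2/2$. For the chain rule, data processing and other standard properties of mutual information, see \citet{PW25}. Logarithms are natural. Positive constants $c,C$ may change between occurrences, and $\asymp$ means equality up to such constants.

\subsection{Adaptive Bayesian optimal experimental design}

Write $h_t=(y_1,\dots,y_t)$ for a history and $H_t$ for its random version. A policy $\phi\in\Phi_T$ is a sequence of measurable maps choosing the designs $d_t=\phi_t(h_{t-1})$, $1\le t\le T$. Thus $\Phi_1=\mathcal D$.

A \emph{sequential model} $P$ is specified by functions $a_t(x,h_{t-1},y_t)$ that are probability densities in $y_t$. Put
\[
f_t=a_1\cdots a_t,\qquad \bar f_t(h_t)=\int f_t(x,h_t)\dd\mu_0(x),\qquad f_0=\bar f_0=1.
\]
Then $P$ is the law of $(X,H_T)$ with density $f_T$ with respect to $\mu_0\otimes\mathrm dh_T$. Its information density is $i_P=\log(f_T/\bar f_T)$, and its mutual information is $I(P)=\E^Pi_P$. Markov's inequality gives $P(i_P<-z)\le e^{-z}$. For a second model $Q$ we write $b_t,g_t,\bar g_t,i_Q$.

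Given a policy, the true and surrogate models have $a_t=\pi(y_t|x;d_t)$ and $b_t=\pi_N(y_t|x;d_t)$, and
\[
U(\phi)=I(P),\qquad U_N(\phi)=I(Q).
\]
The error level $\psi=\psi(N)$ always lies in $(0,1/e]$. For $\rho\ge1$ define
\begin{equation}
\omega_\rho(\psi)=\begin{cases}\sqrt\psi,&\rho<2,\\ \sqrt\psi\log(1/\psi),&\rho=2,\\ \psi^{1/\rho},&\rho>2,\end{cases}
\qquad
\Omega_\rho(\psi)=\begin{cases}\sqrt\psi,&\rho<2,\\ \sqrt\psi\log^2(1/\psi),&\rho=2,\\ \psi^{1/\rho}\log(1/\psi),&\rho>2.\end{cases}
\end{equation}

\subsection{The Gaussian channel}

Let $Z\sim\mathcal N(0,I)$. The capacity of a compact set $K\subset\R^p$ with at least two points is $\mathsf C=\sup I(V;V+Z)\in(0,\infty)$, where $V$ is $K$-valued and independent of $Z$. We need three classical facts. For the first two see \citet[Chapters 5 and 19]{PW25}, and for the third see \citet[Theorem 5.5]{BLM}.

\begin{lemma}\label{lem:classical}
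\emph{(i)} The capacity is attained by some $V^*$. The density $\nu$ of $V^*+Z$ satisfies $\KL(\mathcal N(v,I)\|\nu)\le\mathsf C$ for all $v\in K$.

\emph{(ii)} If $0<R<\mathsf C$ and $n$ is large, there are $\lceil e^{nR}\rceil$ codewords in $K^n$ such that a uniformly chosen message can be recovered, with probability at least $1/2$, from its codeword plus standard Gaussian noise.

\emph{(iii)} If $F$ is $L$-Lipschitz, then $\E e^{\theta F(Z)}\le\exp(\theta\E F(Z)+\theta^2L^2/2)$ for all $\theta\in\R$.
\end{lemma}

\section{Stability estimates}\label{sec:stab}

\subsection{General assumptions and main results}

Let $\kappa,M>0$. A likelihood $\pi$ belongs to the class $\mathcal L(\kappa,M)$ if for every $d\in\mathcal D$ and $\lambda\ge1$ there is a probability density $\nu$ on $\mathcal Y$ such that
\begin{equation}\label{eq:class}
\Pr\big(\pi(Y|X;d)>\lambda\nu(Y)\big)\le M\lambda^{-\kappa},\qquad X\sim\mu_0,\quad Y\sim\pi(\cdot|X;d).
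\end{equation}

\begin{assumption}
We use the following conditions, each of which concerns one experiment under the prior.
\begin{itemize}
\item[(H1)] For all $d$, $\E^{\mu_0}d^2_{\rm Hell}\big(\pi(\cdot|X;d),\pi_N(\cdot|X;d)\big)\le\psi$.
\item[(H2)] For all $d$ and each of the two likelihoods, the information density is at most $V+V'$, where $V,V'\ge0$ satisfy $\E V^2\le M$ and $\E V'\le M\sqrt\psi$ under the corresponding joint law.
\item[(H3)] Both $\pi$ and $\pi_N$ belong to $\mathcal L(\kappa,M)$.
\end{itemize}
\end{assumption}

\begin{remark}
The bounds \eqref{eq:DHR} imply (H1) and (H2). Only (H2) for the surrogate needs an argument. Take $T=1$ and $\ell=i_Q-i_P$. Then $\E^Q\ell\le\KL(Q\|P)\le\psi$ and $\E^Qe^{-\ell}\le1$. Since $(\ell-1)^+\le\ell+e^{-\ell}-1$, we may take $V=1+|i_P|$ and $V'=(\ell-1)^+$.

Condition (H3) limits how precisely one observation can locate $X$. It holds if the information densities have a bounded exponential moment of order $\kappa$, as one sees by taking $\nu$ to be the evidence. Lemma \ref{lem:criterion} gives another criterion.
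\end{remark}

The upper bounds rest on the following comparison. It measures the errors of the individual stages in $L^s$ for any $s\in[1,2]$, and under only one of the two models.

\begin{proposition}\label{prop:main}
Let $P,Q$ be sequential models with finite mutual information. Let $\delta_t(x,h_{t-1})=d_{\rm Hell}(a_t,b_t)$ and $\Delta_s=\sum_{t=1}^T\|\delta_t\|_{L^s(P)}$. Then
\begin{equation}\label{eq:compare}
|I(P)-I(Q)|\le\E^P\big[\alpha(1+i_P^++\zeta_P)\big]+\E^Q\big[\beta(1+i_Q^++\zeta_Q)\big]
\end{equation}
for random variables $\alpha,\beta\in[0,1]$ and $\zeta_P,\zeta_Q\ge0$ such that, for all $s\in[1,2]$ and $z\ge0$,
\[
\|\alpha\|_{L^s(P)},\ \|\beta\|_{L^s(Q)}\le\sqrt8\,\Delta_s,\qquad P(\zeta_P>z),\ Q(\zeta_Q>z)\le2e^{-z}.
\]
\end{proposition}

Our main theorems are the following.

\begin{theorem}\label{thm:main}
Assume \emph{(H1)}. If $T=1$, assume \emph{(H2)} and put $\rho=1$. If $T\ge2$, assume \emph{(H3)} and put $\rho=(1+1/\kappa)^{T-1}$. Then
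\[
\sup_{\phi\in\Phi_T}|U(\phi)-U_N(\phi)|\le C\,\Omega_\rho(\psi),
\]
where $C$ depends only on $\kappa$, $M$ and $T$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\kappa>0$, $T\ge2$ and $\rho=(1+1/\kappa)^{T-1}$. There exist constants $M,C_0,c>0$, a prior, a likelihood and a policy $\phi$ such that, for every $\psi$, some surrogate satisfies \eqref{eq:DHR}, \emph{(H1)}, \emph{(H3)} and
\[
U_N(\phi)-U(\phi)\ge c\,\Omega_\rho(\psi).
\]
\end{theorem}

\begin{remark}\label{rem:regret}
On any class of admissible policies, Theorem \ref{thm:main} shows that the optimal values differ by at most $C\Omega_\rho(\psi)$. A maximizer of $U_N$ therefore loses at most $2C\Omega_\rho(\psi)$ in the true model. Both orders are attained (Remark \ref{rem:optimal}). Letting $\kappa\to0$ in Theorem \ref{thm:sharp} shows that \eqref{eq:DHR} guarantees no positive power of $\psi$ when $T=2$.
\end{remark}

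\subsection{Proof of the upper bounds}

\subsubsection{Proof of Proposition \ref{prop:main}}

Drop the index $T$ from $f_T,g_T,\bar f_T,\bar g_T$ and set
\[
\alpha=\Big(1-\frac gf\Big)^+,\quad\beta=\Big(1-\frac fg\Big)^+,\quad
\zeta_P=\log^+\frac{\bar f+\bar g}{f},\quad\zeta_Q=\log^+\frac{\bar f+\bar g}{g}.
\]
Both $\E^P[(\bar f+\bar g)/f]$ and $\E^Q[(\bar f+\bar g)/g]$ are at most $2$, which gives the tail bounds.

For $u,v\ge0$, not both zero, let $\Lambda(u,v)=\int_0^1\log((1-\tau)u+\tau v)\dd\tau$. Then
\[
u\log u-v\log v=(u-v)(1+\Lambda(u,v)),\qquad -1\le\Lambda(u,v)-\log\max\{u,v\}\le0.
\]
For almost every history, $f$, $g$, $f\log f$ and $g\log g$ are $\mu_0$-integrable. Histories with $\bar f=\bar g=0$ contribute nothing. For the others, apply the identity to $(f,g)$ and to $(\bar f,\bar g)$ to get
\[
\int\Big(f\log\frac f{\bar f}-g\log\frac g{\bar g}\Big)\dd\mu_0
=\int_{\{f\ne g\}}(f-g)\big(\Lambda(f,g)-\Lambda(\bar f,\bar g)\big)\dd\mu_0.
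\]
Where $f>g$, the last integrand is at most $(f-g)(1+\log(f/\bar f))$. Where $g>f$, it is at most $(g-f)(1+\zeta_Q)$. Integration over histories gives
\[
I(P)-I(Q)\le\E^P[\alpha(1+i_P^+)]+\E^Q[\beta(1+\zeta_Q)].
\]
Exchanging $P$ and $Q$ completes the proof of \eqref{eq:compare}.

To estimate $\beta$, we use the telescoping sum behind the usual stagewise maximal coupling. Let $m_t=\prod_{j\le t}\min\{a_j,b_j\}$, so that $m_t\le\min\{f_t,g_t\}$. Then
\[
(g-f)^+\le g-m_T=\sum_{t=1}^Tm_{t-1}(b_t-a_t)^+\prod_{j>t}b_j.
\]
Hence $\beta\le\sum_t\beta_t$ holds $Q$-almost surely, where $\beta_t=(m_{t-1}/g_{t-1})(1-a_t/b_t)^+$. We have $b_t((1-a_t/b_t)^+)^2\le4(\sqrt{b_t}-\sqrt{a_t})^2$. Since $s\le2$, Jensen's inequality yields
\[
\int\big((1-a_t/b_t)^+\big)^sb_t\dd y_t\le(8\delta_t^2)^{s/2}.
\]
Since $s\ge1$, we also have $(m_{t-1}/g_{t-1})^sg_{t-1}\le m_{t-1}$. Therefore
\[
\E^Q\beta_t^s\le8^{s/2}\iint\delta_t^s\,m_{t-1}\dd\mu_0\dd h_{t-1}\le8^{s/2}\,\E^P\delta_t^s.
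\]
Minkowski's inequality gives the bound on $\beta$. The middle expression is symmetric in $P$ and $Q$, so the same bound holds for $\alpha$. \qed

\subsubsection{Proof of Theorem \ref{thm:main}}

We first bound how likely a policy can make an event that is rare under the prior. The case $t=1$ below is a weak-type version of \citet[Corollary 1]{EGI}.

\begin{lemma}\label{lem:transfer}
Suppose $a_t=\pi_t(y_t|x;\phi_t(h_{t-1}))$ with every $\pi_t\in\mathcal L(\kappa,M)$. Put $r=1+1/\kappa$ and $A=(1+M)^{1+\kappa}$. If $u:\mathcal X\times\mathcal Y^t\to[0,1]$ is measurable and $\E^{\mu_0}u(X,h_t)\le\eta$ for every $h_t$, then
\[
\E^Pu(X,H_t)\le A\eta^{1/r^t}.
\]
In particular, $P(i_P>z)\le Ae^{-z/r^T}$ for $z\ge0$.
\end{lemma}

\begin{proof}
The case $t=0$ is trivial. For $t\ge1$ let $u'(x,h_{t-1})=\int ua_t\dd y_t\in[0,1]$. Fix $h_{t-1}$, and with it the design. If $0<\eta\le1$, apply \eqref{eq:class} with $\lambda=\eta^{-1/(1+\kappa)}$ and split according to whether $a_t\le\lambda\nu$. This gives
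\[
\E^{\mu_0}u'(X,h_{t-1})\le\lambda\eta+M\lambda^{-\kappa}=(1+M)\eta^{1/r}.
\]
For $\eta>1$ the final bound is trivial. Repeat this step $t$ times and use $\sum_{j\ge0}r^{-j}=1+\kappa$. For the last claim take $u=\one\{f_T>e^z\bar f_T\}$, for which Markov's inequality gives $\eta=e^{-z}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $T=1$, then $\Delta_2\le\sqrt\psi$. Insert (H2) in \eqref{eq:compare}. Use $\alpha,\beta\le1$ on the terms with $V'$ and the Cauchy--Schwarz inequality on the others. This gives the bound $C\sqrt\psi$.

Let $T\ge2$. By Lemma \ref{lem:transfer}, both utilities are finite and each weight $B=1+i^++\zeta$ in \eqref{eq:compare} has an exponential tail, uniformly in $\phi$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
|I(P)-I(Q)|\le C_s\Delta_s,\qquad1<s\le2.
\end{equation}
Alternatively, use $\alpha B\le z\alpha+(B-z)^+$ with $z=C\log(1/\psi)$, and likewise for $\beta$. This gives
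\begin{equation}\label{eq:trunc}
|I(P)-I(Q)|\le C\big(\Delta_1\log(1/\psi)+\psi\big).
\end{equation}

By (H1), $\mu_0(\delta_t(\cdot,h_{t-1})>z)\le\psi/z^2$ for every history. Since $r^{t-1}\le\rho$, Lemma \ref{lem:transfer} shows that $P(\delta_t>z)\le A(\psi/z^2)^{1/\rho}$ for $z\ge\sqrt\psi$. As $\delta_t\le1$,
\begin{equation}\label{eq:moment}
\E^P\delta_t^s\le\psi^{s/2}+As\,\psi^{1/\rho}\int_{\sqrt\psi}^1z^{s-1-2/\rho}\dd z.
\end{equation}
If $\rho<2$, choose $1<s<2/\rho$. Then $\Delta_s\le C\sqrt\psi$, and we apply \eqref{eq:holder}. If $\rho\ge2$, take $s=1$. Then $\Delta_1\le C\omega_\rho(\psi)$, and we apply \eqref{eq:trunc}.
\end{proof}

\begin{remark}\label{rem:onemodel}
Inequalities \eqref{eq:holder} and \eqref{eq:trunc} need only some exponential upper tail for $i_P$ and $i_Q$. The value of $\rho$ enters through \eqref{eq:moment}, which uses only (H1) and $\pi\in\mathcal L(\kappa,M)$.
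\end{remark}

\section{Gaussian likelihoods in Bayesian inverse problems}\label{sec:gauss}

Consider observations $Y_t=\G(X;d_t)+Z_t$ with independent noise $Z_t\sim\mathcal N(0,\Gamma)$, and a surrogate map $\G_N$. After multiplying the data by $\Gamma^{-1/2}$ we may take $\Gamma=I$.

\begin{assumption}\label{ass:gauss}
For some $q,M>0$, all $d\in\mathcal D$ and all $R>0$,
\[
\text{(G1)}\quad\E^{\mu_0}|\G(X;d)-\G_N(X;d)|^2\le\psi,\qquad
\text{(G2)}\quad\mu_0\big(|\G(\cdot\,;d)|>R\big)\le MR^{-q}.
\]
\end{assumption}

The fourth-moment hypothesis of \citet[Assumption 4.1]{DHR} implies (G2) with $q=4$. Put $r=1+p/q$. Through Theorem \ref{thm:gauss}, constants depend only on $p,q,M,T$. A union bound gives, for all $R>0$,
\begin{equation}\label{eq:tails}
\int_{|y|>R}\pi(y;d)\dd y\le CR^{-q},\qquad\int_{|y|>R}\pi_N(y;d)\dd y\le CR^{-\min\{q,2\}}.
\end{equation}

\begin{lemma}\label{lem:criterion}
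Any likelihood that is bounded by $1$ and satisfies the first inequality in \eqref{eq:tails} belongs to $\mathcal L(q/p,2^qC)$.
\end{lemma}

\begin{proof}
Let $\nu$ be uniform on the centred cube of volume $\lambda$. The event in \eqref{eq:class} forces $Y$ outside this cube, so that $|Y|>\lambda^{1/p}/2$.
\end{proof}

Together with Remark \ref{rem:onemodel}, this already gives the rate $\Omega_\rho$ with $\rho=r^{T-1}$. To remove the extra logarithm we treat the last experiment separately, by means of the next two results. The first is a variant of the Wasserstein continuity of entropy \citep{PW16} that grows only logarithmically in the error.

\begin{lemma}\label{lem:onestep}
Let $X$ have any law, let $Z\sim\mathcal N(0,I)$ be independent of $X$, and put $J(F)=I(X;F(X)+Z)$. If $D^2=\E|F(X)-\tilde F(X)|^2$, then
\[
J(\tilde F)\le J(F)+\tfrac{3p}2\log(1+D).
\]
\end{lemma}

\begin{proof}
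Assume $0<D<\infty$ and put $\tau=1/(1+D)$. Write $Z=\sqrt\tau Z'+\sqrt{1-\tau}Z''$ with independent standard normal vectors. The observations $F(X)+\sqrt\tau Z'$ and $(\tilde F-F)(X)+\sqrt{1-\tau}Z''$ are independent given $X$, and their sum is $\tilde F(X)+Z$. Hence $J(\tilde F)$ is at most the sum of their mutual informations with $X$.

Each of these is the differential entropy of the observation minus that of its noise. Adding independent noise does not decrease entropy, so the first is at most $J(F)+\frac p2\log(1/\tau)$. By the maximum entropy property of the Gaussian, the second is at most
\[
\frac p2\log\Big(1+\frac{D^2}{1-\tau}\Big)=\frac p2\log(1+D+D^2)\le p\log(1+D).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:evidence}
Under \emph{(G2)}, every policy satisfies $P(\bar f_t(H_t)<\eta)\le C\eta^{1/r^t}$ for $0\le t\le T$ and $\eta>0$.
\end{proposition}

\begin{proof}
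The case $t=0$ is trivial. For $t\ge1$ we iterate a dyadic estimate of Carlson--Levin type. Fix $j\ge1$ and a history with $m=\bar f_{j-1}(h_{j-1})>0$. The function $v(y)=\bar f_j(h_{j-1},y)$ has integral $m$. Gaussian densities with covariance $I$ are at most $1$, so $f_{j-1}\le1$ and $v\le\pi(\cdot\,;d_j)$. For $0<\theta<1$, H\"older's inequality and \eqref{eq:tails} give
\begin{equation}\label{eq:shell}
\int_{R<|y|\le2R}v^{1-\theta}\dd y\le CR^{-q(1-\theta)+p\theta}=CR^{q(r\theta-1)}.
\end{equation}
Suppose $r\theta<1$ and let $R_0=m^{-1/q}$. The integral over $|y|\le R_0$ is at most $Cm^{1-\theta}R_0^{p\theta}=Cm^{1-r\theta}$. Adding \eqref{eq:shell} for $R=2^kR_0$, $k\ge0$, we obtain
\begin{equation}\label{eq:step}
\int\bar f_j(h_{j-1},y)^{1-\theta}\dd y\le C_\theta\,\bar f_{j-1}(h_{j-1})^{1-r\theta}.
\end{equation}
This also holds when $m=0$.

Now fix $\gamma\in(1/r,1)$ and put $\theta=\gamma/r^{t-1}$. Apply \eqref{eq:step} for $j=t,\dots,2$ with the exponents $\theta,r\theta,\dots,r^{t-2}\theta$, which are admissible because $\gamma<1$. The result is
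\[
\int\bar f_t^{\,1-\theta}\dd y_2\cdots\mathrm dy_t\le C\bar f_1(y_1)^{1-\gamma}.
\]
Since $\bar f_t\one\{\bar f_t<\eta\}\le\eta^\theta\bar f_t^{\,1-\theta}$, it follows that for every $R>0$
\[
P(\bar f_t<\eta)\le P(|Y_1|>R)+C\eta^\theta\int_{|y|\le R}\bar f_1^{\,1-\gamma}\dd y\le CR^{-q}\big(1+\eta^\theta R^{qr\gamma}\big).
\]
In the last step we summed \eqref{eq:shell}, with exponent $\gamma$, over the radii $2^{-k}R$, $k\ge1$. This series converges because $r\gamma>1$. Finally choose $R^{-q}=\eta^{1/r^t}$, so that $\eta^\theta R^{qr\gamma}=1$.
\end{proof}

\begin{theorem}\label{thm:gauss}
Let Assumption \ref{ass:gauss} hold and put $\rho=(1+p/q)^{T-1}$. Then
\[
\sup_{\phi\in\Phi_T}|U(\phi)-U_N(\phi)|\le C(p,q,M,T)\,\omega_\rho(\psi).
\]
Conversely, for all $p$, $q$ and $T\ge2$ there are constants $M,c>0$, a prior, a map satisfying \emph{(G2)} and a policy $\phi$ such that, for every $\psi$, some surrogate satisfies \emph{(G1)} and $U_N(\phi)-U(\phi)\ge c\,\omega_\rho(\psi)$.
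\end{theorem}

\begin{proof}
The converse is proved in Section \ref{sec:ex2}. For the upper bound, let $P'$ be the sequential model that follows $\phi$ and uses $\G$ in the first $T-1$ experiments and $\G_N$ in the last.

\emph{Step 1: comparison of $P'$ and $Q$.} By Lemma \ref{lem:criterion}, $\pi\in\mathcal L(q/p,C)$, and both likelihoods lie in $\mathcal L(\min\{q,2\}/p,C)$. By Lemma \ref{lem:transfer}, the information densities of $P$, $P'$ and $Q$ have exponential tails. Moreover, (G1) implies (H1).

If $T=1$, then $P'=Q$. Otherwise the pair $(P',Q)$ has $\delta_T=0$, and for $t<T$ the variable $\delta_t$ has the same law under $P'$ as under $P$. Thus \eqref{eq:moment} holds with $\rho/r$ in place of $\rho$, and Remark \ref{rem:onemodel} gives
\[
|I(P')-I(Q)|\le C\,\Omega_{\rho/r}(\psi)\le C\,\omega_\rho(\psi).
\]
The last inequality is immediate if $\rho/r<2$. If $\rho/r\ge2$, it follows from $\psi^{r/\rho}\log^2(1/\psi)\le C\psi^{1/\rho}$.

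\emph{Step 2: comparison of $P$ and $P'$.} Given $H_{T-1}$, both models have the same posterior. Its density with respect to $\mu_0$ is $f_{T-1}/\bar f_{T-1}\le1/\bar f_{T-1}$. Hence
\[
D^2:=\E^P\big[\,|\G(X;d_T)-\G_N(X;d_T)|^2\,\big|\,H_{T-1}\big]\le\psi/\bar f_{T-1}(H_{T-1}).
\]
Proposition \ref{prop:evidence} gives $P(D>z)\le C(\psi/z^2)^{1/\rho}$. Apply the chain rule, and then Lemma \ref{lem:onestep} in both directions under the posterior:
\[
|I(P)-I(P')|\le\frac{3p}2\,\E^P\log(1+D)\le C\sqrt\psi+C\psi^{1/\rho}\int_{\sqrt\psi}^\infty\frac{z^{-2/\rho}}{1+z}\dd z\le C\,\omega_\rho(\psi).\qedhere
\]
\end{proof}

\begin{remark}
For $T\ge2$, the square-root rate holds throughout this class exactly when $q>p/(2^{1/(T-1)}-1)$. It therefore holds at every fixed horizon if each moment of $\G$ is bounded uniformly in $d$. With scalar data and only a fourth moment it holds for $T\le4$, and at $T=5$ the optimal exponent drops to $(4/5)^4$.
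\end{remark}

We now let the horizon grow. Fix a compact set $K\subset\R^p$ with diameter $L>0$ and capacity $\mathsf C$. Let $\mathcal E_K(T,\psi)$ be the supremum of $|U(\phi)-U_N(\phi)|$ over all priors, design spaces, policies $\phi\in\Phi_T$, and $K$-valued maps $\G,\G_N$ satisfying (G1). By the chain rule, $\mathcal E_K(T,\psi)\le T\mathsf C$.

\begin{theorem}\label{thm:capacity}
For $0<\varepsilon<1$ there are $c,\psi_0>0$, depending only on $K$ and $\varepsilon$, such that for $\psi\le\psi_0$
\begin{align*}
\mathcal E_K(T,\psi)&\le\psi^{c}&&\text{if }\ T\le(1-\varepsilon)\log(1/\psi)/\mathsf C,\\
\mathcal E_K(T,\psi)&\ge cT&&\text{if }\ T\ge(1+\varepsilon)\log(1/\psi)/\mathsf C.
\end{align*}
\end{theorem}

\begin{proof}
The second claim is proved in Section \ref{sec:ex3}. For the first, take $\nu$ from Lemma \ref{lem:classical}(i) and let $S_t=\sum_{j\le t}\log(a_j/\nu(y_j))$. With $v=\G(x;d_j)$, the gradient of the $j$th summand in $y_j$ is
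\[
v-\E[V^*\,|\,V^*+Z=y_j],
\]
which has norm at most $L$. The mean of this summand given $(X,H_{j-1})$ is at most $\mathsf C$. Applying Lemma \ref{lem:classical}(iii) stage by stage, and then Chernoff's bound, we get
\begin{equation}\label{eq:chernoff}
P(S_t>T\mathsf C+z)\le e^{-z^2/(2TL^2)},\qquad t\le T,\ z\ge0.
\end{equation}
Outside this event, $f_t\le e^{T\mathsf C+z}\nu^{\otimes t}$. With $z=\frac\varepsilon2\log(1/\psi)$, (H1) and the bound on $T$ yield
\[
\E^P\delta_t^2\le e^{T\mathsf C+z}\psi+e^{-z^2/(2TL^2)}\le\psi^{\varepsilon/2}+\psi^{\varepsilon^2\mathsf C/(8L^2)}.
\]
Thus $\Delta_2\le2T\psi^{c_1}$ for some $c_1>0$.

Next, $i_P=S_T+\log(\nu^{\otimes T}/\bar f_T)$, and the second term exceeds any $z\ge0$ with probability at most $e^{-z}$. With \eqref{eq:chernoff}, this gives $\|i_P^+\|_{L^2(P)}\le CT$. The same argument applies to $Q$. Proposition \ref{prop:main} now gives $|U-U_N|\le CT^2\psi^{c_1}$, and the claim follows because $T\le\log(1/\psi)/\mathsf C$.
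\end{proof}

\section{Examples attaining the rates}\label{sec:examples}

In each example the policy first locates $X$ in a set of small prior probability. It then selects a design whose surrogate is wrong only on that set.

The first two examples share a construction. Fix $p,q$ and $T\ge2$, and put $r=1+p/q$ and $\rho=r^{T-1}$. Let $W_1\in\mathbb Z^p$ take the value $z$ with probability proportional to $(1+|z|_\infty)^{-p-q}$. Then $\sigma=1+|W_1|_\infty$ satisfies $\Pr(\sigma=k)\asymp k^{-q-1}$. Given $W_1$, let $W_2,\dots,W_T$ be independent, with $W_t$ uniform on $\{1,\dots,\lceil\sigma^{r^{t-1}}\rceil\}^p$. Let $\xi\sim\mathcal N(0,1)$ be independent of these, and set
\[
X=(W_1,\dots,W_T,\xi),\qquad W=(W_1,\dots,W_{T-1}).
\]

The designs are the strings $w\in(\mathbb Z^p)^t$ of length $0\le t\le T-1$. Those of length $T-1$ are called \emph{final}. Define
\[
m(w)=\Pr\big((W_1,\dots,W_t)=w\big),\qquad F(X;w)=W_{t+1}\one\{(W_1,\dots,W_t)=w\}.
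\]
Since $p+q=qr$, induction shows that $m(w)\asymp\sigma^{-qr^t}$ whenever $t\ge1$ and $m(w)>0$, where $\sigma$ is computed from the first entry of $w$. Consequently
\begin{equation}\label{eq:Fmoment}
\E|F(X;w)|^q\le C\quad(t\ge1),\qquad\Pr(|F(X;\emptyset)|>R)\le CR^{-q}.
\end{equation}
The \emph{search policy} $\phi$ starts from the empty string. It obtains each new design by rounding the latest observation to a nearest lattice point and appending the result.

For final $w$ put $\eta_w=\min\{1,\sqrt{\psi/m(w)}\}$, so that $m(w)\eta_w^2\le\psi$. For $j=0,1$,
\[
\E[\eta_W\log^j\sigma]\asymp\sum_{k\ge1}k^{-q-1}\min\{1,\sqrt\psi\,k^{q\rho/2}\}\log^jk.
\]
Let $k_0=\lceil\psi^{-1/(q\rho)}\rceil\ge2$. If $\rho<2$, keep the term $k=2$, which has order $\sqrt\psi$. If $\rho=2$, keep the terms $k\le k_0$, each of order $\sqrt\psi\,k^{-1}\log^jk$. If $\rho>2$, keep the terms $k_0\le k<2k_0$, whose sum has order $k_0^{-q}\log^jk_0$. In all cases,
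\begin{equation}\label{eq:sums}
\E\eta_W\ge c\,\omega_\rho(\psi),\qquad\E[\eta_W\log\sigma]\ge c\,\Omega_\rho(\psi).
\end{equation}

\subsection{A sensor with erasures: proof of Theorem \ref{thm:sharp}}

Take $p=1$ and $q=\kappa$. Each observation is an integer label plus independent uniform noise on $(-1/2,1/2)$. For a non-final design the label is $F(X;w)$ in both models. For a final design the label is $0$ if $W\ne w$. If $W=w$, it is $W_T$ with probability $b$ and $-1$ otherwise. The true model has $b=1/2$, and the surrogate has $b=1/2+\eta_w/4$.

Both likelihoods are bounded by $1$, so \eqref{eq:Fmoment} and Lemma \ref{lem:criterion} give (H3). Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence shows that its prior mean is at most $m(w)\eta_w^2/4\le\psi$. This is the first bound in \eqref{eq:DHR}, and it implies (H1). The second bound holds because $\pi_N\le\frac32\pi$ and the true information density has two-sided exponential tails.

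The search policy recovers $W$ exactly. Given $H_{T-1}$, the last experiment reveals, with probability $b$, a variable that is uniform on $\lceil\sigma^\rho\rceil$ points. The utility in either model is therefore $I(X;W)+\E[b\log\lceil\sigma^\rho\rceil]$, which is finite. By \eqref{eq:sums},
\begin{equation}\label{eq:gap}
U_N(\phi)-U(\phi)=\tfrac14\E\big[\eta_W\log\lceil\sigma^\rho\rceil\big]\ge c\,\Omega_\rho(\psi).
\end{equation}
This proves the theorem. \qed

\begin{remark}\label{rem:optimal}
Add a copy of each final design with $b=1/2+\eta_w/8$ in both models, and admit only strings of length $t-1$ at stage $t$. Every admissible policy has utility at most
\[
I(X;W)+I(X;Y_T|W,H_{T-1})\le I(X;W)+\E\big[b_{\max}\log\lceil\sigma^\rho\rceil\big],
\]
where $b_{\max}$ is the larger value of $b$ available at the string $W$. The search policy attains this bound by ending with the copy in the true model, and with the original in the surrogate. The gap between the optimal values and the true loss of this surrogate-optimal policy both equal half of the gap in \eqref{eq:gap}.
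\end{remark}

\subsection{A Gaussian sensor: the converse in Theorem \ref{thm:gauss}}\label{sec:ex2}

For non-final designs set $\G=\G_N=F$. For final designs fix a unit vector $e$ and set
\[
\G(X;w)=\xi e\,\one\{W=w\},\qquad\G_N(X;w)=(1+\eta_w)\G(X;w).
\]
Then (G1) holds, and (G2) follows from \eqref{eq:Fmoment} and the moments of $\xi$. The search policy gives $d_T=W$ whenever all noise coordinates of the first $T-1$ experiments lie in $(-1/2,1/2)$. This event is independent of $X$ and has a probability $\vartheta=\vartheta(p,T)>0$.

In either model the utility equals
\[
I(X;H_{T-1})+I(W;Y_T|H_{T-1})+I(\xi;Y_T|W,H_{T-1}).
\]
The first term is common to both. The second is at least as large for the surrogate, by data processing. Indeed, dividing the surrogate observation by $1+\eta_{d_T}$ and adding suitable independent Gaussian noise reproduces the true observation in law. Since $\xi$ is independent of $(W,H_{T-1})$, the third term is explicit, and
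\[
U_N(\phi)-U(\phi)\ge\E\Big[\one\{d_T=W\}\,\frac12\log\frac{1+(1+\eta_W)^2}{2}\Big]\ge\frac\vartheta4\,\E\eta_W\ge c\,\omega_\rho(\psi).
\]
This proves the converse. \qed

\begin{remark}
If $\rho\ne2$, the bound \eqref{eq:sums} used only one range $k\le\sigma<2k$. Multiply $F(X;\emptyset)$ by the indicator of that range. The lower bound is preserved, and the $q$th moments of $\G$ and $\G_N$ become bounded uniformly in $d$ and $\psi$, although $\G$ may now depend on $\psi$. So for $q=4$ and $\rho\ne2$ the rate is also the worst case under Assumption 4.1 of \citet{DHR}.
\end{remark}

\begin{remark}\label{rem:KL}
In this example $\KL(Q\|P)\ge\frac\vartheta2\E\eta_W^2\ge c\psi^{1/\rho}$. Applying the fixed-design theorem to the whole policy thus gives at best $\psi^{1/(2\rho)}$. For every $T\ge2$, this is larger than $\omega_\rho(\psi)$ by a power of $1/\psi$.
\end{remark}

\subsection{A coded search: the lower bound in Theorem \ref{thm:capacity}}\label{sec:ex3}

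Let $n=\lceil(1+\varepsilon/2)\log(1/\psi)/\mathsf C\rceil$, and take a code from Lemma \ref{lem:classical}(ii) with $R=\mathsf C/(1+\varepsilon/4)$. For small $\psi$ it has at least $L^2/\psi$ messages, and $T-n\ge\varepsilon T/8$. Let $X=(W,V_{n+1},\dots,V_T)$ have independent components, where $W$ is a uniform message and each $V_t$ is distributed as $V^*$.

At design $j\in\{1,\dots,n\}$, both maps return the $j$th letter of the codeword of $W$. At design $(w,t)$, where $w$ is a message and $n<t\le T$, the true map returns a fixed $v_0\in K$. The surrogate returns $V_t$ if $W=w$ and $v_0$ otherwise. Its mean-square error is at most $L^2\Pr(W=w)\le\psi$.

The policy uses the designs $1,\dots,n$, decodes a message $\hat W$, and then uses $(\hat W,t)$ at each stage $t>n$. In the true model these later observations carry no information. Hence, computing under the surrogate,
\[
U_N(\phi)-U(\phi)\ge I\big((V_t)_{t>n};(Y_t)_{t>n}\,\big|\,W,H_n\big)=\Pr(\hat W=W)(T-n)\mathsf C\ge\frac{\varepsilon\mathsf C}{16}\,T.
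\]
This proves the lower bound. \qed

\section{Conclusion}

A surrogate validated under the prior, one design at a time, controls the information gain of all adaptive policies at a rate that we have determined up to constants. The square-root rate of \citet{DHR} survives precisely when $\rho<2$. Beyond that point the exponent decays geometrically in the horizon. For bounded observation maps, the guarantee lasts for $\log(1/\psi)/\mathsf C$ experiments to leading order.

These are worst-case statements, and the lower bounds use large design spaces. Better rates may hold when the surrogate error is smooth in a low-dimensional design. We have not optimized the dependence of the constants in Theorems \ref{thm:main} and \ref{thm:gauss} on $T$. Nor have we determined the power of the logarithm at $\rho=2$ when (G2) is strengthened to a bound on the $q$th moment.

\end{document}
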